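# Limits of Sampling-Free Certification in Uncertainty-Aware Message Passing Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Robustness certificates for message passing neural networks (MPNNs) with Gaussian node features can avoid sampling by propagating moments through the network. We prove that this approach cannot match sampling on all graphs, however the moments are closed. The lower bounds are unconditional and cover every scheme that treats nodes symmetrically and handles at most $k$ node indices at once. First, for almost every choice of weights of a three-layer graph convolutional network (GCN) with tanh, sigmoid, or GELU activation, and for infinitely many $k$, such schemes have error at least $e^{-Ck}\sqrt n$ on the expected margin of large $n$-node graphs. Ignoring the noise gives error $O(\sqrt n)$, and one random sample gives error $O(1)$. Second, we prove a matching upper bound for GELU. The order needed for bounded error is $\Theta(\log n)$, and the symmetric circuit size is $n^{\Theta(\log n)}$. Third, for one fixed six-layer ReLU GCN, finding a class that is predicted with probability $1-o(1)$ requires order $\Theta(n)$ and symmetric circuits of size $2^{\Omega(n)}$. Thus every sound certificate of bounded order must abstain on some nodes that sampling certifies easily.

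## 1 INTRODUCTION

When node features are noisy, the prediction of an MPNN is a random variable. Chernikova et al. (2026) certify this prediction from the mean and variance of the classification margin. They approximate both moments by deterministic propagation, whereas randomized smoothing (Cohen et al., 2019) relies on samples. Their certificate is valid for exact moments, but the propagated moments have no error guarantee. One might hope to obtain a guarantee from longer Taylor expansions, exact Gaussian moment matching, or higher cumulants. This paper shows that no fixed level of any of these refinements suffices.

We measure a propagation scheme by its *order*, the number of node indices that it handles at once. Covariance propagation has order three. We place no limit on the number of steps, the numerical precision, or the functions used to close the moments.

First, we show that bounded order fails for almost every smooth GCN of depth three. The network and the noise level stay fixed, so the Lipschitz constant is bounded. Only the graph and the feature means vary. Depth three is the threshold, because at depth two the mean and variance can be computed exactly at order three.

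Second, we determine how the error decays with the order. For GELU, the best worst-case error at order $k$ is $e^{-\Theta(k)}\sqrt n$, in the sense of Corollary 1.

Third, we turn to certification. We construct pairs of nodes that low-order schemes cannot distinguish, although the network assigns them opposite classes with probability close to one. For a fixed ReLU network this holds up to order linear in $n$, which is the largest possible scale.

**Contributions.**

- We prove a quantitative lower bound on sampling-free propagation for almost every network of a given architecture (Theorem 1).
- We give a propagation scheme with a worst-case guarantee that matches this bound for GELU (Theorem 2).
- We prove superpolynomial and exponential lower bounds for symmetric certification. We also show that the Feature Convolution Distance does not control deep GCNs (Corollaries 2 and 3, Theorem 3).

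Section 2 defines the model. Section 3 treats moments, and Section 4 treats certificates. Section 5 discusses earlier work, and Section 6 describes the scope of the results. The main proofs are in the appendices.

## 2 BACKGROUND

**GCNs with Uncertain Features.** An *instance* $I=(G,\mu,v)$ consists of a simple undirected graph on $n$ nodes, feature means $\mu_u\in\mathbb R^{f_0}$, and a root node $v$. The features $\xi_u\sim\mathcal N(\mu_u,\tau^2 I_{f_0})$ are independent, with $\tau>0$ fixed. Our lower bounds therefore also apply to models that allow correlated noise.

Let $N[u]$ be the closed neighborhood of $u$ and let $d_u=|N[u]|$. We call $d_u$ the degree, so degrees count the self-loop. The structural update matrix has entries $S_{uu'}=(d_ud_{u'})^{-1/2}$ for $u'\in N[u]$, and zero elsewhere. An $L$-layer GCN computes

$$
X^{(0)}=\xi,\qquad X^{(l+1)}=\sigma\big(SX^{(l)}W^{(l)}+\mathbf 1b^{(l)}\big)\quad(0\le l\le L-2),\qquad f=SX^{(L-1)}w .
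$$

The margin $f_v$ is the difference of two logits, and its sign is the predicted class. We write $F(I)=\mathbb E f_v$. GELU is the function $z\Phi(z)$, where $\Phi$ is the standard normal distribution function. Positive constants $c,C$ may depend on the network and on $\tau$, but not on the instance or the order.

**Two Baselines.** Since $\|S\|_2\le1$, the margin is $\bar C$-Lipschitz in the Frobenius norm of the features, with $\bar C$ independent of the graph. Evaluating the network at $\mu$ thus estimates $F(I)$ within $\tau\bar C\sqrt{nf_0}$. One noisy evaluation does much better, because Gaussian concentration gives

$$
\mathbb P\big(|f_v-F(I)|\ge t\big)\le 2\exp\big(-t^2/(2\tau^2\bar C^2)\big). \tag{1}
$$

**Propagation Schemes.** We use a version of the tensor language of Geerts and Reutter (2022).

**Definition 1.** A *scheme of order $k$* has $k$ reusable node indices. It starts from the arrays $A_{uu'}$ (adjacency), $\mathbf 1[u=u']$, and $\mu_u$. It forms new arrays by two operations:

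1. applying any function entrywise to finitely many existing arrays;
2. eliminating an index by applying any function, such as the sum, to the multiset of entries along that index.

The output is an array with one index, read at the root. The functions may depend on the network, on $\tau$, and on $n$.

Matrix multiplication has order three. So does any method that stores means and covariances and updates them entrywise at the activations. This includes layer-wise Taylor closures, pseudo-Taylor polynomial expansions of any degree (Zhang and Ching, 2025), and exact Gaussian moment matching (Wright et al., 2024; Kuang and Lin, 2026). A degree-$j$ Taylor expansion of the whole network has order at most $j+2$. Propagating cumulants up to order $j$ (Wu et al., 2026) has order $O(j)$. All propagation methods of Chernikova et al. (2026) have order at most four.

**Equivalent Instances.** A *partial isomorphism* is an injective partial map between node sets that preserves adjacency, non-adjacency, and feature means. The next definition is the bijective pebble game of Hella (1996), which characterizes the Weisfeiler–Leman hierarchy.

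**Definition 2.** Instances with roots $v,v'$ are *$k$-equivalent* if some family $\mathcal P$ of partial isomorphisms of size at most $k$ has the following properties. It contains $v\mapsto v'$ and is closed under restriction. For each $p\in\mathcal P$ of size less than $k$, there is a bijection $\pi$ between the node sets such that $p\cup\{u\mapsto\pi(u)\}\in\mathcal P$ for every $u$.

Composing families shows that this relation is transitive.

**Symmetric Circuits.** A circuit for $n$-node graphs has inputs $A_{uu'}$ and $\mu_u$, and one output gate per node. Each gate applies an arbitrary function to the multiset of pairs (wire label, incoming value). The circuit is *symmetric* if the permutations of the nodes act on it by automorphisms, extending their action on inputs and outputs. Its size is its number of gates. A scheme of order $k$ with $J$ steps gives a symmetric circuit of size $O(Jn^k)$.

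**Proposition 1.** *Let $I,I'$ be $k$-equivalent instances on $n$ nodes. Every scheme of order $k$ gives the same output on both. If $n>8$ and $2\le k\le n/2$, so does every symmetric circuit of size less than $\binom n{\lfloor k/2\rfloor}$.*

This follows from standard arguments (Anderson and Dawar, 2017; Dawar and Wilsenach, 2020). Appendix A gives a proof for our model.

## 3 LIMITS OF MOMENT PROPAGATION

### 3.1 A Lower Bound for Almost Every Network

Call a network *two-sided* if its margin on a noise-free isolated node is positive for some feature vector and negative for another.

**Theorem 1 (Lower Bound).** *Let $\sigma$ be tanh or sigmoid and $L\ge3$, or let $\sigma$ be GELU and $L=3$. Fix any widths, any $\tau>0$, and any first layer with $W^{(0)}\ne0$. For Lebesgue-almost every value of the remaining parameters, there are a constant $C$ and infinitely many $k$ with the following property.*

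*For every $n\ge e^{4Ck}$ there are $k$-equivalent $n$-node instances $I_+,I_-$, with all $\|\mu_u\|\le C$, such that*

$$
F(I_+)-F(I_-)\ge 2e^{-Ck}\sqrt n. \tag{2}
$$

*If the network is two-sided, they can be chosen so that*

$$
F(I_+)\ge e^{-Ck}\sqrt n,\qquad F(I_-)\le-e^{-Ck}\sqrt n. \tag{3}
$$

In the worst case, a scheme of fixed order therefore improves on ignoring the noise by at most a constant factor.

The proof, in Appendix C, has three steps. We first show that two Cai–Fürer–Immerman graphs of size $O(k)$ give an aggregated embedding different moments of degree $\Theta(k)$, and we bound the difference from below. This difference controls one Taylor coefficient, in the weights, of the gap between the two expected outputs. Analytic continuation then shows that the gap is at least $e^{-O(k)}$ for almost all weights. Finally, we attach $m$ copies to the root. This multiplies the gap by about $\sqrt m$, while the fluctuations remain bounded by (1).

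### 3.2 A Matching Upper Bound

**Theorem 2 (Upper Bound).** *For every three-layer network and every $k\ge3$, there is a scheme of order $k$ whose error on $F(I)$, on every $n$-node instance, is at most*

$$
Ce^{-ck}\sqrt n\quad\text{for GELU},\qquad Ce^{-c\sqrt k}\sqrt n\quad\text{for tanh and sigmoid}.
$$

*It is computed by a symmetric circuit of size $n^{O(k)}$. For $L=2$, the mean and variance of $f_v$ can be computed exactly at order three.*

The proof is in Appendix D. Let $\mathrm{err}_k(n)$ be the infimum, over schemes of order $k$, of the worst-case error on $n$-node instances.

**Corollary 1.** *For almost every three-layer GELU network, infinitely many $k$, and all $n\ge e^{4Ck}$,*

$$
e^{-Ck}\sqrt n\le \mathrm{err}_k(n)\le Ce^{-ck}\sqrt n .
$$

*Estimating $F$ within error $1$ takes order $\Theta(\log n)$ and symmetric circuit size $n^{\Theta(\log n)}$. Here the upper bounds hold for all large $n$, and the lower bounds hold for infinitely many $n$.*

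This follows from Proposition 1 and the two theorems. Take $n=\lceil e^{4Ck}\rceil$ for the lower bounds, and take $k$ to be a large multiple of $\log n$ for the upper bounds.

## 4 LIMITS OF ROBUSTNESS CERTIFICATION

A *certifier* either abstains or returns a class. It is *sound* if the noisy network predicts every returned class with probability greater than $1/2$. This asks only for a certificate of radius zero, so lower bounds also apply to positive radii.

### 4.1 Smooth Activations

**Corollary 2 (Certification).** *Take a two-sided network satisfying the conclusion of Theorem 1, and let $0<\epsilon\le1/4$. For infinitely many $n$ there are $n$-node instances $I_\pm$ with the following properties.*

1. *With probability at least $1-2e^{-cn^{1-2\epsilon}}$, the network predicts class $\pm$ on $I_\pm$ under every feature perturbation of $L_2$-norm at most $cn^{1/2-\epsilon}$.*
2. *Every sound certifier of order at most $c\epsilon\log n$ abstains on both. So does every sound symmetric circuit of size at most $n^{c\epsilon\log n}$.*

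*Proof.* Put $n=\lceil e^{Ck/\epsilon}\rceil$ in (3), so that $\pm F(I_\pm)\ge n^{1/2-\epsilon}$. The first claim follows from (1) and Lipschitz continuity. By Proposition 1, the certifier gives the same answer on both instances. Either class is wrong for one of them. ∎

By (1), a single sample certifies these same nodes with radius $\Omega(n^{1/2-\epsilon})$, at any fixed confidence level.

There is also a consequence for node pseudometrics. The Feature Convolution Distance $\mathrm{FCD}_p(v,v')$ of Chernikova et al. (2026) is the $p$-Wasserstein distance between the laws of $(S^L\xi)_v$ and $(S^L\xi)_{v'}$. Their generalization analysis uses the Lipschitz continuity of Simple Graph Convolution in this distance.

**Corollary 3 (Discriminative Power).** *For almost every network in Theorem 1, there are pairs of nodes with $\mathrm{FCD}_p=0$ whose output laws are arbitrarily far apart in $W_1$. The same holds for every pseudometric that, for some fixed $k$, vanishes on $k$-equivalent instances.*

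*Proof.* The $W_1$ distance is at least the difference of the means, so (2) gives the second claim. The law of $(S^L\xi)_v$ is determined by $(S^L\mu)_v$ and $(S^{2L})_{vv}$. Both have order at most three. Hence $\mathrm{FCD}_p$ vanishes between the two roots in the disjoint union of $I_+$ and $I_-$. ∎

### 4.2 ReLU Activations

**Theorem 3 (Linear Order).** *There is a six-layer ReLU GCN, with six input features and width at most ten, with the following property. For every $\tau>0$, all $k\ge C$, and all $n\ge Ck$, there are $k$-equivalent $n$-node instances $I_\pm$ with $\|\mu_u\|\le C\sqrt{\log n}$ and*

$$
\mathbb P_{I_\pm}\big(\pm f_v\ge c\,k^{-11/2}\sqrt n\big)\ge1-Ck^{-1/2}.
$$

The proof is in Appendix E. Taking $k$ proportional to $n$ gives two nodes with opposite classes, each predicted with probability $1-O(n^{-1/2})$. A sound certifier for either node needs order $\Omega(n)$, and a sound symmetric circuit needs size $2^{\Omega(n)}$. The bound on the order is optimal, since order $n+1$ determines an instance up to isomorphism.

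Randomized smoothing certifies a constant radius at these nodes from a constant number of samples, at any fixed confidence level. Taking $k=\lfloor n^{1/12}\rfloor$ instead shows that polynomial order is necessary even when the margin tends to infinity.

## 5 RELATED WORK

**Uncertainty Propagation.** Wright et al. (2024) and Kuang and Lin (2026) give formulas for Gaussian moment matching. The latter also prove error bounds as the noise tends to zero, and give examples that defeat particular closures. Wu et al. (2026) prove that cumulant propagation can outperform sampling for wide networks with random weights and polynomial activations. A GCN on a fixed graph is a multilayer perceptron with bounded operator norms. Theorem 1 thus shows that, for our activations, such norm bounds give no dimension-free guarantee for cumulants of any fixed order.

**Robustness Certification.** Cohen et al. (2019) certify Gaussian-smoothed classifiers by sampling. Levine and Feizi (2021) obtain deterministic $L_1$ certificates with a different noise distribution. Chernikova et al. (2026) combine Cantelli's inequality with propagated moments. Our results concern the computation of those moments and leave their inequality intact.

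**Randomness and Symmetry.** Our graphs build on Cai et al. (1992). The closest conceptual predecessor is Eickmeyer and Grohe (2011), who use these graphs to separate randomized logic from counting logic. Theorem 3 uses their idea of selecting one node from each edge pair at random. Lower bounds through supports appear in Anderson and Dawar (2017), Atserias et al. (2019), and Dawar and Wilsenach (2020). They are applied to invariant networks in *The Cost of Symmetry* (2026).

**Random Node Features.** Random features are known to increase the expressive power of MPNNs (Sato et al., 2021; Abboud et al., 2021; Kanatsoulis and Ribeiro, 2022). Nerem et al. (2026) show that, for each $k$, some Lipschitz MPNN with random colors separates a pair that the $k$-dimensional Weisfeiler–Leman test does not. Their network is chosen after $k$. Here one network defeats every $k$, almost every smooth network in Theorem 1 does so, and the rates are tight for GELU and ReLU. Analyticity has been used before to prove separation for generic weights (Amir et al., 2023). We need a quantitative form of that argument.

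## 6 CONCLUSION

Symmetric propagation of bounded order cannot replace sampling in uncertainty-aware GCNs. The required order is logarithmic in the graph size for almost every three-layer GELU network, and it is linear for a fixed ReLU network.

These are worst-case results on graphs with high-degree nodes, and they make no claim about particular benchmarks. The size bounds concern circuits wired for all $n$-node graphs. They do not cover algorithms that adapt their wiring to the graph or that use a node ordering, such as quasi-Monte Carlo. For tanh and sigmoid at depth three, our bounds place the required order between $\log n$ and $\log^2n$, and closing this gap remains open. A uniform guarantee for propagation must restrict the instances, let the order grow, or break the symmetry between nodes.

## A INVARIANCE OF SCHEMES AND CIRCUITS

*Proof of Proposition 1.* Let $\mathcal P$ be as in Definition 2. By induction, every array has equal entries at index tuples matched by a member of $\mathcal P$. This is immediate for the initial arrays and for entrywise functions. When an index is eliminated, restrict the map to the at most $k-1$ remaining indices. The bijection in Definition 2 then matches the two multisets.

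For circuits, let $s=\lfloor k/2\rfloor$. We use the following consequence of Dixon and Mortimer (1996, Theorem 5.2B). If $n>8$ and $1\le s\le n/4$, a subgroup of the symmetric group of index less than $\binom ns$ contains all even permutations that fix some set of fewer than $s$ points pointwise. Applied to stabilizers, this gives each gate a *support*: a set $T$ of size at most $s$ such that every even permutation fixing $T$ pointwise fixes the gate.

We show by induction on depth that $g(I)=(\pi g)(I')$ whenever $T$ supports the gate $g$, the permutation $\pi$ is even, and $\pi|_T\in\mathcal P$. A support of an input gate contains the nodes that it mentions, so the claim holds for inputs.

Let $K$ be the group of even permutations fixing $T$ pointwise. It permutes the wires entering $g$ and preserves their labels. Take a child $h$ with support $T'$, and list $T'\setminus T$ as a tuple $t_0$ of length $j$. For $\rho\in K$, the gate $\rho h$ depends only on $t=\rho t_0$, and we denote it by $h_t$. As $t$ ranges over injective $j$-tuples outside $T$, every gate of the orbit $Kh$ occurs equally often.

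Apply Definition 2 successively $j$ times. This gives a bijection $t\mapsto t'$ onto the injective $j$-tuples outside $\pi T$, with $\pi|_T\cup(t\mapsto t')\in\mathcal P$. Extend this partial map to an even permutation $\pi'$. By induction,

$$
h_t(I)=(\pi'h_t)(I')=(\pi h_{\pi^{-1}t'})(I').
$$

Thus the incoming multisets agree on each orbit of wires, which proves the claim. Apply it to the output gate of $v$, with $T=\{v\}$. ∎

## B TWISTED INSTANCES

For each large $k$, fix a connected simple cubic graph $B$ on $q=\Theta(k)$ vertices such that deleting at most $2k$ vertices leaves a component with more than $q/2$ vertices. We call this the *large component*. Note that $q$ is even.

Such graphs exist because cubic graphs with edge expansion at least a fixed $h>0$ exist for all large even $q$ (Bollobás, 1988). If deleting $j$ vertices leaves no large component, then $h(q-j)\le3j$. This is impossible for $j\le2k$ when $q$ is a large multiple of $k$.

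For $\beta\in\mathbb F_2^{V(B)}$, let $|\beta|$ be its parity. A *twisted family* $I(\beta)$ has three kinds of nodes.

- *Constraint nodes* $(x,a)$. Here $x\in V(B)$, and $a$ assigns bits to the three edges at $x$, with parity $|a|=\beta_x$.
- *Edge nodes* $(e,i,t)$. Here $e\in E(B)$, $i\in\mathbb F_2$, and $t$ ranges over a set of types. One type is *primary*.
- *Fixed nodes*, which include the root.

The node $(x,a)$ is joined to the primary node with edge $e$ and bit $a_e$, for each $e\ni x$. Edge nodes may be joined to one another only if they share $e$ and $i$, by a rule that depends on their types. All remaining edges involve a fixed node. These edges and all feature means are specified without reference to $a$, $i$, or $\beta$.

**Lemma 1.** *Members of a twisted family with equal parity are isomorphic. All members are $k$-equivalent.*

*Proof.* We follow Cai et al. (1992) and Dawar and Richerby (2007). For $T\in\mathbb F_2^{E(B)}$, put $(\partial T)_x=\sum_{e\ni x}T_e$. Adding $T_e$ to every bit associated with $e$ defines an isomorphism $\pi_T:I(\beta)\to I(\beta+\partial T)$. Since $B$ is connected, every even vector has the form $\partial T$. This proves the first claim.

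It remains to compare $I(0)$ with $I(\mathbf 1_{x_0})$. For a node set $X$, let $\mathrm{supp}\,X\subseteq V(B)$ consist of the vertex $x$ of each constraint node in $X$ and both endpoints of the edge $e$ of each edge node in $X$. Let $\mathcal P$ consist of the maps $\pi_T|_X$ such that $|X|\le k$ and $\partial T=\mathbf 1_{x_0}+\mathbf 1_x$, for some $x$ in the large component of $B-\mathrm{supp}\,X$.

The instances $I(\partial T)$ and $I(\mathbf 1_{x_0})$ agree away from the constraint nodes of $x$, so these maps are partial isomorphisms. The family contains the root map and is closed under restriction.

Suppose that $|X|<k$. Partition the nodes into classes by forgetting $a$ and $i$. For each class $O$, the large component of $B-\mathrm{supp}(X\cup O)$ lies inside the large component of $B-\mathrm{supp}\,X$. Within the latter, choose a path from $x$ to the former, and add its edges to $T$. The new map agrees with $\pi_T$ on $X$ and maps $O$ bijectively to the corresponding class. Its restriction to $X\cup\{u\}$ lies in $\mathcal P$ for each $u\in O$. The union of these bijections is the one required. ∎

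By transitivity, we may also change the parities of many copies in one instance. We change them one at a time and treat the other copies as fixed nodes.

## C LOWER BOUND FOR SMOOTH ACTIVATIONS

This appendix proves Theorem 1.

### C.1 Components

A *component* $H$ is a graph with bounded feature means and a distinguished *port* $r$ of mean zero. The port will be joined to the root, and we count this edge in $d_r$. Let $S_H$ be the resulting principal submatrix of $S$. Run the network on $H$ with $S_H$ in place of $S$, and define

$$
\mathrm{val}(H)=d_r^{-1/2}\,\mathbb E\big[X_r^{(L-1)}w\big].
$$

**Lemma 2.** *We have $|\mathrm{val}(H)|\le C$. If a root of mean zero is joined to the ports of $H_1,\dots,H_N$, then*

$$
F=\frac1{\sqrt{N+1}}\sum_{i=1}^N\mathrm{val}(H_i)+O(1).
$$

*The constants depend only on the network, on $\tau$, and on the bound on the means.*

*Proof.* For tanh and sigmoid, all hidden embeddings are bounded. For GELU, row $u$ of $S$ has sum at most $\sqrt{d_u}$ and Euclidean norm at most one. Hence $\mathbb E\|X^{(1)}_u\|\le C\sqrt{d_u}$. Since $\sum_{u'}S_{uu'}\sqrt{d_{u'}}=\sqrt{d_u}$, the same bound holds for $X_u^{(2)}$. These estimates also hold for $S_H$. They bound $\mathrm{val}(H)$ and the root's own contribution $X_v^{(L-1)}w/(N+1)$.

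We also have $\mathbb E\|X_v^{(l)}\|\le C$ for $l\le L-2$. For GELU, this uses the zero means of the root and the ports. These embeddings enter each component with weight at most $(N+1)^{-1/2}$. The layers are Lipschitz, so removing them changes the port's last embedding by $O(N^{-1/2})$ in expectation. Summing over $N$ ports with weights at most $(N+1)^{-1/2}$ gives $O(1)$. ∎

We now define a twisted family of components $H(\beta)$, with a single type of edge node $(e,i)$. Join the port to all $4q$ constraint nodes and to every node of a new clique of size $P$. Take $P=q^2$ for tanh and sigmoid, and $P=A_0q$ for GELU, where $A_0$ is a large integer constant. Constraint nodes and edge nodes have degree five. Put

$$
D=d_r=4q+P+2,\qquad \lambda=(5D)^{-1/2}.
$$

Choose a nonzero column $\omega$ of $W^{(0)}$, and let $b$ be its bias. Give the constraint nodes of $x$ the mean $5m_x\omega/\|\omega\|^2$, where $|m_x|\le\|\omega\|/5$ will be chosen below. All other means are zero.

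The variables $g_u=\langle\omega,\xi_u-\mu_u\rangle$ are independent $\mathcal N(0,s^2)$, where $s=\tau\|\omega\|$. With $t=\lambda g_r$, the chosen first-layer unit has preactivation

$$
z_{(x,a)}=b+m_x+t+\tfrac15\Big(g_{(x,a)}+\sum_{e\ni x}g_{(e,a_e)}\Big).
$$

For a function $\rho$, define

$$
T_x[\rho]=\sum_{a\in\mathbb F_2^3}(-1)^{|a|}\,\mathbb E_g\,\rho\Big(t+\tfrac15\Big(g+\sum_{e\ni x}g_{(e,a_e)}\Big)\Big),
$$

where only the auxiliary variable $g\sim\mathcal N(0,s^2)$ is averaged out.

### C.2 A Gap in One Moment

**Lemma 3.** *There are constants $c,A_0$, depending only on $\sigma,\omega,b,\tau$, such that for $D\ge A_0q$ the numbers $m_x$ can be chosen with*

$$
\Big|\mathbb E\prod_xT_x[\sigma(b+m_x+\cdot)]\Big|\ge c^q .
$$

*Proof.* **Step 1: density.** The functions $\sigma(b+m+\cdot)$ with $|m|\le\|\omega\|/5$ span a dense subspace of $L^2(\gamma)$, where $\gamma=\mathcal N(0,s^2)$. To see this, let $h$ be orthogonal to all of them. The function $m\mapsto\int\sigma(b+m+z)h(z)\,d\gamma(z)$ is real analytic, so it vanishes identically. Differentiate twice and take Fourier transforms. The transform of the nonzero integrable function $\sigma''$ is nonzero on an interval. The transform of $h\gamma$ therefore vanishes on an interval. It is entire, so $h=0$.

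**Step 2: the exponential function.** Put $\chi_e=e^{g_{(e,0)}/5}-e^{g_{(e,1)}/5}$ and $\kappa=\mathbb Ee^{g/5}$. Then

$$
T_x[\exp]=\kappa e^t\prod_{e\ni x}\chi_e .
$$

Fix $|t|\le1$. Let $\nu$ be the law of the edge variables reweighted by $\prod_e\chi_e^2/\mathbb E\chi_e^2$. Under $\nu$, variables of different edges remain independent. Set $\zeta_x=T_x[\rho-\exp]/T_x[\exp]$. Each edge has two endpoints, so

$$
\mathbb E\Big[\prod_xT_x[\rho]\,\Big|\,t\Big]=(\kappa e^t)^q(\mathbb E\chi_e^2)^{3q/2}\;\mathbb E_\nu\prod_x(1+\zeta_x). \tag{4}
$$

The density of $\mathcal N(t,4s^2/25)$ is at most a constant times that of $\gamma$, uniformly for $|t|\le1$. Consequently,

$$
\mathbb E_\nu\zeta_x^2=\frac{\mathbb E\big[T_x[\rho-\exp]^2\mid t\big]}{\kappa^2e^{2t}(\mathbb E\chi_e^2)^3}\le C\|\rho-\exp\|_{L^2(\gamma)}^2 .
$$

By Step 1, we can fix a finite combination $\rho=\sum_j\alpha_j\sigma(b+m^{(j)}+\cdot)$ such that $\|\zeta_x\|_{L^2(\nu)}\le\eta:=1/500$. This choice does not depend on $q$ or $D$.

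**Step 3: stability of the product.** Finner's inequality (1992) states that if each independent variable enters at most two factors, then the expected absolute value of the product is at most the product of the $L^2$ norms. Thus $|\mathbb E_\nu\prod_{x\in K}\zeta_x|\le\eta^{|K|}$ for every $K\subseteq V(B)$.

Let $Z(U)=\mathbb E_\nu\prod_{x\in U}(1+\zeta_x)$. Following the inductive method of Dobrushin (1996), we show that $Z(U)\ge\frac12Z(U\setminus\{x\})>0$ for all $x\in U$. Expand the product, and group its terms by the connected component $K$ that contains $x$:

$$
Z(U)=Z(U\setminus\{x\})+\sum_{\substack{x\in K\subseteq U\\K\text{ connected}}}\Big(\mathbb E_\nu\prod_{y\in K}\zeta_y\Big)Z(U\setminus N_B[K]).
$$

By induction on $|U|$, we have $0<Z(U\setminus N_B[K])\le16^{|K|}Z(U\setminus\{x\})$. At most $9^j$ connected sets of size $j$ contain $x$, since each is traced by a walk of length $2(j-1)$ from $x$. As $\sum_{j\ge1}(144\eta)^j<1/2$, the induction closes. Hence $Z(V(B))\ge2^{-q}$, and (4) is at least $c_0^q$ for a constant $c_0>0$.

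**Step 4: choice of the means.** Since $\rho$ is Lipschitz, pairing terms of opposite sign bounds the conditional $L^2$ norm of $T_x[\rho]$ uniformly in $t$. By Finner's inequality, the left side of (4) has absolute value at most $C^q$ for every $t$. Also, $\mathbb P(|t|>1)\le2e^{-5D/(2s^2)}$. For large $A_0$ we obtain $\mathbb E\prod_xT_x[\rho]\ge c_0^q/4$.

Expand $\rho$ in each factor. Some choice of $m_x\in\{m^{(j)}\}$ gives an expectation of absolute value at least $c_0^q/(4\|\alpha\|_1^q)$. ∎

Fix these means. Let $z_u$ be the preactivation of the chosen unit at node $u$, and put

$$
Y_u=\sum_{u'}(S_H)_{uu'}\sigma(z_{u'}),\qquad \Psi(\beta)=\sum_u(S_H^{L-3})_{ru}\,\mathbb EY_u^q .
$$

By Lemma 1, $\Psi$ depends only on the parity of $\beta$. Denote its values by $\Psi_0$ and $\Psi_1$.

**Lemma 4.** $|\Psi_0-\Psi_1|\ge D^{-(L-3)}\,q!\,(c\lambda)^q$.

*Proof.* For each $x$ and each value of $\beta_x$, number the four constraint nodes of $x$. Identify nodes with equal numbers and give them the same noise. All the $H(\beta)$ then share one node set and one probability space, and

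$$
2^{q-1}(\Psi_0-\Psi_1)=\sum_\beta(-1)^{|\beta|}\Psi(\beta). \tag{5}
$$

The coefficients $(S_H^{L-3})_{ru}$ do not depend on $\beta$. Indeed, $S_H$ preserves the vectors that are constant on each of four classes (port, clique, constraint nodes, edge nodes), and it acts on them independently of $\beta$.

The preactivations at the port and in the clique do not depend on $\beta$ either. It follows that $Y_u$, for $u\ne r$, depends on at most four coordinates of $\beta$. Since $q>4$, its contribution to (5) is zero.

At the port, $Y_r=Y_*+\lambda\sum_xR_x(\beta_x)$, where $Y_*$ does not depend on $\beta$ and $R_x(j)=\sum_{|a|=j}\sigma(z_{(x,a)})$. Only the terms of $Y_r^q$ that involve every $x$ survive the alternating sum:

$$
\sum_\beta(-1)^{|\beta|}Y_r^q=q!\,\lambda^q\prod_x\big(R_x(0)-R_x(1)\big).
$$

Given $t$ and the edge variables, the factors are independent, with means $T_x[\sigma(b+m_x+\cdot)]$. Apply Lemma 3 and the bound $(S_H^{L-3})_{rr}\ge D^{-(L-3)}$. ∎

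### C.3 From the Moment Gap to Almost Every Network

Let $\theta\in\mathbb R^p$ collect the parameters after the first layer. Let $H_0,H_1$ be components of even and odd parity. They do not depend on $\theta$. Define

$$
\Gamma_k(\theta)=\mathrm{val}(H_0)-\mathrm{val}(H_1).
$$

**Lemma 5.** *For almost every $\theta$, $\limsup_{k\to\infty}|\Gamma_k(\theta)|^{1/k}>0$.*

*Proof.* Fix a closed real ball centered at zero. Let $\Omega\subset\mathbb C^p$ be its open $\epsilon$-neighborhood.

**Upper bound.** We claim that, for a small $\epsilon$ independent of $k$, the function $\Gamma_k$ is holomorphic on $\Omega$ and $|\Gamma_k|\le e^{Ck}$ there.

For tanh and sigmoid, the choice $P=q^2$ makes all row sums of $S_H$ at most four. Both $\sigma$ and $\sigma'$ are holomorphic and bounded on $|\operatorname{Im}z|\le1$. The first-layer embeddings are real and bounded. By induction over the layers, all later preactivations have imaginary part $O(\epsilon)$, which proves the claim.

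For GELU, $\sigma$ is entire and $|\sigma(z)|\le C(1+|z|)^2e^{(\operatorname{Im}z)^2/2}$. Put $U=\|(S_HX^{(1)})_r\|$. This is a $C$-Lipschitz function of the noise, with mean $O(\sqrt D)=O(\sqrt k)$. Hence $\mathbb Ee^{cU^2}\le e^{Ck}$. The second-layer preactivations have modulus $O(1+U)$ and imaginary part $O(\epsilon(1+U))$. The claim follows by dominated convergence.

**Lower bound.** Set all coordinates of $\theta$ to zero except the following. Let $t_0=b_1^{(1)}$, and let $t_1$ be the entry of $W^{(1)}$ from the chosen unit to unit 1. Let $t_l=W^{(l)}_{11}$ for $2\le l\le L-2$, and let $t_{L-1}=w_1$. The Taylor coefficient of $t_2\cdots t_{L-1}$ in $X_r^{(L-1)}w$ is

$$
\sigma'(0)^{L-3}\sum_u(S_H^{L-3})_{ru}\,\sigma(t_0+t_1Y_u).
$$

For $j\in\{0,1\}$, the coefficient of $t_0^jt_1^qt_2\cdots t_{L-1}$ in $\Gamma_k$ is therefore

$$
D^{-1/2}\,\sigma'(0)^{L-3}\,\sigma^{(q+j)}(0)\,\frac{\Psi_0-\Psi_1}{q!}. \tag{6}
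$$

Recall that $q$ is even. For tanh and sigmoid take $j=1$. The power series of tanh gives $|\tanh^{(q+1)}(0)|\ge(q+1)!\,(2/\pi)^{q+2}$, and sigmoid equals $(1+\tanh(z/2))/2$. Thus $|\sigma^{(q+1)}(0)|\ge(cq)^q$, while $\lambda\ge c/q$.

For GELU take $j=0$. Then $|\sigma^{(q)}(0)|=q\,(q-3)!!/\sqrt{2\pi}\ge(cq)^{q/2}$, while $\lambda\ge c/\sqrt q$.

In each case, Lemma 4 bounds (6) below in absolute value by $e^{-Ck}$. By Cauchy's estimates, $\sup_K|\Gamma_k|\ge e^{-C'k}$ on a fixed closed polydisc $K\subset\Omega$ centered at zero.

**Conclusion.** We use the two-constants theorem (Klimek, 1991, Section 4.5). If $\Omega$ is a bounded domain, $E\subset\Omega$ is compact and non-pluripolar, and $K\subset\Omega$ is compact, then there is $\alpha\in(0,1)$ such that every bounded holomorphic $h$ on $\Omega$ satisfies

$$
\sup_K|h|\le\big(\sup_E|h|\big)^\alpha\big(\sup_\Omega|h|\big)^{1-\alpha}.
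$$

Subsets of $\mathbb R^p$ of positive Lebesgue measure are non-pluripolar.

Suppose that $|\Gamma_k|^{1/k}\to0$ on a subset of the real ball of positive measure. By Egorov's theorem, the convergence is uniform on a compact set $E$ of positive measure. The two-constants theorem and the upper bound then give $\sup_K|\Gamma_k|^{1/k}\to0$. This contradicts the lower bound. A countable union of balls covers $\mathbb R^p$, which completes the proof. ∎

### C.4 Amplification

*Proof of Theorem 1.* By Lemma 5, for almost every $\theta$ there are a constant $C_1$ and infinitely many $k$ with $\Delta:=|\Gamma_k(\theta)|\ge e^{-C_1k}$. Name the two components $H_\pm$ so that $\mathrm{val}(H_\pm)=a\pm\Delta/2$. Lemma 2 gives $|a|\le C$.

Form $I_\pm$ by attaching $m$ copies of $H_\pm$ to the root. The instances are $k$-equivalent by Lemma 1. By Lemma 2,

$$
F(I_+)-F(I_-)\ge c\Delta\sqrt m-O(1).
$$

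Now suppose that the network is two-sided. Consider a component that is a clique in which all nodes except the port have the same mean $\mu_*$. As the clique grows, its embeddings converge in $L^2$ to those of a noise-free isolated node with feature $\mu_*$. Hence there are two fixed components whose values have opposite signs.

Attach $O(m)$ copies of the appropriate one to both instances, so that their total value is $-ma+O(1)$. The instances remain $k$-equivalent, and Lemma 2 now gives

$$
\pm F(I_\pm)\ge c\Delta\sqrt m-O(1).
$$

Either construction has at most $C_2k^2m$ nodes. Take $m=\lfloor n/(C_2k^2)\rfloor$ and add isolated nodes to reach $n$. The lower bounds become $ck^{-1}e^{-C_1k}\sqrt n-O(1)$. For a large constant $C\ge C_1+1$, large $k$, and $n\ge e^{4Ck}$, this is at least $2e^{-Ck}\sqrt n$. ∎

## D UPPER BOUND

*Proof of Theorem 2.* The first-layer preactivations are jointly Gaussian. Their joint law at nodes $u_1,\dots,u_j$ is determined by the corresponding entries of $S\mu$ and $S^2$, which are available at order three. The expectation of any function of these preactivations is therefore an entrywise function of those arrays. Taking $j\le2$ proves the claim for $L=2$.

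Let $L=3$, and let $Y$ be one coordinate of the second-layer preactivation at a node $u$. Expanding $Y^j$ as a sum over tuples of at most $j$ nodes computes $\mathbb EY^j$ exactly at order $k$, for every $j\le k-1$. Put $a=\mathbb EY$ and $U=Y-a$. Gaussian concentration gives $\mathbb E|U|^j\le(C\sqrt j)^j$, uniformly over instances.

Write $\sigma''(y)=\int h(t)e^{ity}\,dt$. For GELU, $h(t)=(1+t^2)e^{-t^2/2}/(2\pi)$. For tanh and sigmoid, $|h(t)|\le Ce^{-c|t|}$. Integrating twice gives

$$
\mathbb E\sigma(Y)=\sigma(a)+\int h(t)e^{ita}\,\frac{\mathbb E[1+itU-e^{itU}]}{t^2}\,dt .
$$

The scheme restricts this integral to $|t|\le T$ and replaces $e^{itU}$ by its Taylor polynomial of degree $k-1$. The result is a function of the computed moments. Its error is at most

$$
\|h\|_1\,\frac{T^{k-2}\,\mathbb E|U|^k}{k!}+\frac{\mathbb EU^2}{2}\int_{|t|>T}|h(t)|\,dt .
$$

Take $T=c\sqrt k$ with $c$ small. The first term is at most $C2^{-k}$. The second is at most $Ce^{-ck}$ for GELU, and at most $Ce^{-c\sqrt k}$ for tanh and sigmoid.

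The output layer multiplies the error by at most $\|w\|_1\sum_uS_{vu}\le\|w\|_1\sqrt n$. The scheme has polynomially many steps in $k$, so its circuit has size $n^{O(k)}$. ∎

## E LOWER BOUND FOR RELU

This appendix proves Theorem 3. The noise selects one bit for each edge of $B$. The network then counts the constraints that these bits satisfy and returns the parity of the count.

**The Network.** We describe an embedding by *registers*, which are linear combinations of its ReLU units. These combinations commute with $S$ and are absorbed into the next weight matrix. Each layer first aggregates the registers with $S$ and then applies the map below. Here $[\cdot]$ denotes ReLU, and $x_1,\dots,x_6$ are the aggregated input features.

| Layer | New registers |
|---|---|
| 1 | $y=[x_1]$, $\ \kappa=[x_2]$, $\ \delta_i=[x_{i+2}]-[x_{i+2}-1]$ for $1\le i\le4$ |
| 2 | $y\leftarrow3[y-\kappa]-[y]$; keep $\delta_1,\dots,\delta_4$ |
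| 3 | $y\leftarrow[y]-[y-\delta_1]-\frac23[\delta_1]$; keep $\delta_2,\delta_3,\delta_4$ |
| 4 | $y\leftarrow[y]$; keep $\delta_2,\delta_3,\delta_4$ |
| 5 | $y\leftarrow[y-\delta_2+\delta_3]-2[y-\delta_2]+[y-\delta_2-\delta_3]-\frac12[\delta_4]$ |
| 6 | output $y$ |

The $\delta_i$ are nonnegative, so keeping one costs a single unit. The width is at most ten, and only the first layer has biases.

**The Graph.** Nodes lie on levels $0,\dots,6$, and edges join consecutive levels. Level 0 consists of leaves, and the root is on level 6. Put $D=6q$. One *block* has the following nodes.

- *Level 1.* For each $e\in E(B)$, there are two sources $s_{e,0},s_{e,1}$ and one control node. Each has its own leaf.
- *Level 2.* Each source is joined to its own copy node. A pair node for $e$ is joined to both sources and to the control node.
- *Level 3.* A comparator $(e,i)$ is joined to the copy of $s_{e,i}$ and to the pair node of $e$. The comparators are the primary edge nodes.
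- *Level 4.* The constraint nodes are joined to the comparators as in Appendix B.
- *Level 5.* For each $j\in\{0,2,\dots,q\}$, a collector $j$ is joined to all constraint nodes and to the root.

The block also has four *wires*. Each is a path that starts on level 1, at a node with $D-2$ leaves, and rises one level per step.

- Wire 1 ends on level 2, and its end is joined to all comparators.
- Wire 2 ends on level 3, and its end is joined to $q$ offset nodes on level 4. Collector $j$ is joined to $j$ of these.
- Wire 3 ends on level 4, and its end is joined to all collectors.
- Wire 4 ends on level 5, and its end is joined to the root.

We pad the degrees to make them uniform. Copy nodes and pair nodes get degree six, and all other listed nodes on levels 2 to 5 get degree $D$. To pad level $l$, place a pool of $D$ new nodes on level $l+1$, and join each listed node on level $l$ to an initial segment of this pool.

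A block has $O(q)$ nodes. Join $m=\Theta(n/q)$ blocks to one root, and add isolated nodes to reach $n$. All blocks have even parity in $I_+$ and odd parity in $I_-$.

**The Means.** Choose $M=C\sqrt{\log n}\ge1$ so that all noise coordinates have absolute value at most $M/2$, with probability at least $1-1/n$. Every coordinate of every mean is $-M$, with three exceptions:

- leaves of sources have $4M$ in coordinate 1;
- leaves of control nodes have $20M$ in coordinate 2;
- leaves of wire $i$ have $M$ in coordinate $i+2$.

The blocks form twisted families, so $I_+$ and $I_-$ are $k$-equivalent by Lemma 1.

**The Computation.** Assume the bound on the noise. After layer 1, all registers vanish above level 1, because those nodes see only negative features. By induction, after layer $l$ they vanish above level $l$. The value of a level-$l$ node after layer $l$ therefore depends only on its neighbors on level $l-1$. In particular, the pools affect the root only through the degrees.

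A source has degree four, and the weights on its leaf, itself, and its two other neighbors are $8^{-1/2}$, $1/4$, and $24^{-1/2}$. Its aggregated first coordinate $z_{e,i}$ thus lies in $(0,1.6M)$, and it outputs $y=z_{e,i}$. A control node outputs $\kappa\ge7M$. For large $q$, the first node of wire $i$ outputs $\delta_i=1$. All other registers on level 1 are zero. On level $l\le5$, a wire carries the value $D^{-(l-1)}$.

A copy node receives $\kappa=0$ and outputs $2z_{e,i}/\sqrt{24}$. A pair node receives $\kappa\ge y$ and outputs $-(z_{e,0}+z_{e,1})/\sqrt{24}$. Hence comparator $(e,i)$ receives

$$
y=\frac{z_{e,i}-z_{e,1-i}}{12\sqrt D},\qquad \delta_1=D^{-2}.
$$

Call a block *good* if $|z_{e,0}-z_{e,1}|\ge12D^{-3/2}$ for every $e$. In a good block, let $a^*_e$ be the index of the larger source. Comparator $(e,i)$ outputs $D^{-2}(\mathbf 1[i=a^*_e]-2/3)$. Constraint node $(x,a)$ then outputs $D^{-3}$ if $a$ agrees with $a^*$ at $x$, and zero otherwise.

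In any block, write $ND^{-3}$ for the sum of the outputs of the constraint nodes. Collector $j$ outputs $D^{-4}\max(0,1-|N-j|)$, and wire 4 outputs $-D^{-4}/2$. The block therefore sends the root a total of $D^{-4}R$, where

$$
R=\sum_{j=0,2,\dots,q}\max(0,1-|N-j|)-\tfrac12\ \in\ \big[-\tfrac12,\tfrac12\big].
$$

In a good block, $N$ is the number of constraints satisfied by $a^*$. Each edge has two endpoints, so

$$
q-N\equiv\sum_x\Big(\beta_x+\sum_{e\ni x}a^*_e\Big)\equiv|\beta|\pmod2 .
$$

Since $q$ is even, $R=(-1)^{|\beta|}/2$.

**The Probability Bound.** Without conditioning, $z_{e,0}-z_{e,1}$ is Gaussian. The two leaves alone give it variance at least $\tau^2/4$. A block thus fails to be good with probability $O(qD^{-3/2})=O(k^{-1/2})$. By Markov's inequality and a union bound, with probability $1-O(k^{-1/2})$ the bound on the noise holds and at least three quarters of the blocks are good.

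On this event, $\pm\sum R\ge m/4$ on $I_\pm$. The root has degree $d_v=m(q/2+2)+1$, so

$$
\pm f_v\ \ge\ \frac{m}{4D^4\sqrt{Dd_v}}\ \ge\ c\,k^{-5}\sqrt m\ \ge\ c'\,k^{-11/2}\sqrt n .
$$

This proves Theorem 3. ∎
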